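# Disambiguating Fuzzy Labels: A Quasi-Polynomial versus Exponential Dichotomy for Statistical Query Learning of Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning from fuzzy labels, data that determine the true class statistically may still be too hard to disambiguate computationally. This article characterizes when this happens for linear classifiers with a margin and a fixed number of classes. The feature distribution is arbitrary. The annotator uses finitely many fuzzy labels and may depend on the instance in any way, provided that the law of the label lies in a known polytope associated with the true class. From these polytopes we construct, by an operation that we call facial closure, one *confusion set* per class. We then prove a dichotomy for set-valued prediction. If every confusion set is contained in an admissible output, any desired coverage can be reached in quasi-polynomial time. Otherwise, at inverse-polynomial margin and error, statistical query algorithms in dimension $d$ need $\exp(d^{\Omega(1)})$ queries or exponentially fine tolerance. The same construction gives an explicit error rate for precise, randomized prediction. This rate can be approached in quasi-polynomial time, and no polynomial statistical query algorithm improves on it by a constant.

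*Key words:* Weakly Supervised Learning, Fuzzy Labels, Credal Sets, Set-valued Prediction, Statistical Queries

## 1. Introduction

In learning from fuzzy labels (LFL), each training instance carries a possibility distribution over the classes in place of its true class [17]. Superset labels [7, 20], noisy labels and the votes of several raters are all of this form. In each case some instances are harder to annotate than others, so the behavior of the annotator is known only within bounds.

Campagner [6] studied this setting through parameters that bound the ambiguity and the knowledge of the annotator. That work gives sample complexity guarantees for generalized risk minimization (GRM), argues that the associated optimization problem is hard for half-spaces, and proposes an efficient alternative based on resampled pseudo labels. It leaves open a question that does not refer to any particular algorithm: *given what is known about an annotator, which distinctions between classes can a computationally bounded learner recover?*

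Answers are known for specific annotators. Fotakis et al. [13] simulate supervised statistical query (SQ) algorithms when the coarsening of labels is instance-independent and preserves information. For two classes with instance-dependent noise of rate at most $\eta$, error $\eta+\epsilon$ against the noisy labels is achievable in polynomial time [8], and there are matching or nearly matching lower bounds [10, 11, 21]. For $K$ classes, SQ lower bounds are known for partial labels, of the form $d^{\Omega(K)}$ [9, Appendix E], and for class-conditional noise [12].

We answer the question for every annotator described by finitely many linear constraints on a finite set of fuzzy labels. The target is a linear classifier with a margin and a fixed number of classes. With each class $j$ we associate a confusion set $T_j$, and we prove that:

1. a learner whose output must belong to a given family of sets succeeds in quasi-polynomial time if every $T_j$ is contained in a member of the family, and otherwise has exponential SQ complexity (Theorem 3.1);
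2. the optimal balanced accuracy is $1/\max_j|T_j|$, for all SQ budgets between these two bounds, when the classes that occur have at least inverse-polynomial probability (Corollary 3.2);
3. an explicit error rate $\varepsilon^*$ can be approached in quasi-polynomial time, and cannot be improved by a constant with polynomial SQ complexity (Theorem 3.2).

The confusion sets are not determined by pairs of classes. A class can be easy to tell from each of the others and still be hard to rule out when they are present together (Example 3.1).

The lower bounds are unconditional, but hold only in the SQ model. We do not show that quasi-polynomial time is necessary in the tractable cases.

## 2. Background

### 2.1. Fuzzy Labels and Annotation Models

Let $Y=\{1,\dots,K\}$ with $K\ge2$. A fuzzy label is a function $\pi:Y\to[0,1]$ with maximum 1. We fix a finite set $\mathcal L$ of fuzzy labels and write $\Delta(\mathcal L)\subset\mathbb R^{\mathcal L}$ for the probability simplex.

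**Definition 2.1 (Annotation Model).** *An annotation model is a tuple $A=(A_y)_{y\in Y}$ of non-empty polytopes in $\Delta(\mathcal L)$.*

Intuitively, $A_y$ is the credal set of the ways in which an instance of class $y$ may be annotated. The model is known to the learner. It is also fixed: all constants may depend on $K$, $\mathcal L$ and $A$.

**Definition 2.2 (LFL Problem).** *An $A$-problem in dimension $d$ with margin $\rho\in(0,1]$ consists of a distribution of pairs $(x,\pi)$, with $x$ in the unit ball of $\mathbb R^d$, and a target $f$. We require that, for some vectors $w_1,\dots,w_K$ of norm at most $1/2$, almost surely:*

- *$\langle w_{f(x)}-w_y,x\rangle\ge\rho$ for all $y\ne f(x)$;*
- *the conditional law $a(x)$ of $\pi$ given $x$ belongs to $A_{f(x)}$.*

Nothing else is assumed about the law of $x$ or the map $x\mapsto a(x)$.

### 2.2. Predictions and Statistical Queries

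The *error* of a possibly randomized classifier $h$ is $\Pr[h(x)\ne f(x)]$. Its *balanced accuracy* is the average of $\Pr[h(x)=y\mid f(x)=y]$ over the classes that occur.

Given a family $\mathcal S\subseteq2^Y$, an *$\mathcal S$-valued classifier* is a map $h$ with values in $\mathcal S$, and its *miscoverage* is $\Pr[f(x)\notin h(x)]$. The family may consist, for example, of all singletons, all pairs, or the groups of a taxonomy. Classifiers need not be linear.

An SQ algorithm [18] accesses the data by submitting functions $\psi(x,\pi)\in[-1,1]$. Each answer is within a tolerance $\tau$ of $\mathbb E\psi$. We say that the algorithm has *complexity* $Q$ if it makes at most $Q$ queries, all with tolerance at least $1/Q$. Such an algorithm can be run on $\mathrm{poly}(Q)$ examples. Running times count arithmetic operations.

### 2.3. Statistical Learnability

When running time is ignored, disjointness of the credal sets suffices for learning.

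**Proposition 2.1.** *If the sets $A_y$ are pairwise disjoint, then $O(d/\epsilon^2)$ examples suffice to reach error $\epsilon$ with probability $0.99$.*

*Proof.* For $y\ne y'$, choose $s_{yy'}=-s_{y'y}\in\mathbb R^{\mathcal L}$ with mean at least 1 under every law in $A_y$, and at most $-1$ under every law in $A_{y'}$. Put $s_{yy}=0$. For linear classifiers $h,h'$, let $S(h,h')=\mathbb E\,s_{h(x)h'(x)}(\pi)$. Then $S(f,h)$ is at least the error of $h$.

The integrands are determined by $\pi$ and the signs of $O(1)$ linear forms. By the VC bound, the empirical version $\hat S$ is therefore uniformly within $\epsilon/2$ of $S$. Let $\hat h$ maximize $\min_{h'}\hat S(h,h')$. Comparison with $f$ gives $\hat S(\hat h,f)\ge-\epsilon/2$, so $S(f,\hat h)\le\epsilon$. □

## 3. The Complexity of Learning from Fuzzy Labels

Section 3.1 defines the confusion sets and states the main results. Section 3.2 collects their geometric properties. The upper bounds are proved in Section 3.3 and the lower bounds in Section 3.4.

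### 3.1. Facial Closure and Confusion Sets

**Definition 3.1 (Facial Closure).** *A linear subspace $V\subseteq\mathbb R^{\mathcal L}$ is* facial *if, for every $y$, the set $V\cap A_y$ is a face of $A_y$. The empty set and $A_y$ itself count as faces. The* facial closure *$V_j$ of class $j$ is the smallest facial subspace containing $A_j$. The* confusion set *of $j$ is*
$$T_j=\{y\in Y: A_y\cap V_j\neq\emptyset\}.$$

The closure exists because an intersection of faces is a face. Intuitively, the annotator's freedom on class $j$ can conceal any class whose credal set meets the span of $A_j$. A concealed class may have freedom of its own, which conceals further classes. Only directions in which it can move *both ways* contribute, and this is why faces appear.

**Definition 3.2 (Error Floor).** *Let $P_j$ be the set of probability vectors $p$, supported on $T_j$, for which there are $a_y\in A_y\cap V_j$ with $\sum_{y\in T_j}p_ya_y\in A_j$. The* error floor *of $A$ is*
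$$\varepsilon^*=\max_{j\in Y}\ \max_{p\in P_j}\ \Big(1-\max_yp_y\Big).$$

**Example 3.1.** Let $\mathcal L$ consist of the three precise labels of $Y=\{1,2,3\}$, and let
$$\begin{aligned}A_1&=\{(0.8-t,\ 0.1+t,\ 0.1):0\le t\le0.1\},\\ A_2&=\{(0.1,\ 0.9-t,\ t):0.05\le t\le0.15\},\\ A_3&=\{(0,0,1)\}.\end{aligned}$$
If either class 1 or class 2 is deleted, all confusion sets are singletons. With all three classes, the span of $A_1$ meets $A_2$ at its midpoint, which is not a face. Hence $V_1=\mathbb R^3$ and $T_1=\{1,2,3\}$, although class 3 is always labeled correctly. If the range in $A_2$ is narrowed to $0.1\le t\le0.15$, the intersection becomes a vertex and $T_1=\{1,2\}$.

For $\epsilon\in(0,1/2)$, put $\lambda=\log(2/\rho)$ and
$$\mathsf T(d,\rho,\epsilon)=(2d/\rho)^{O(\lambda^3+\lambda\log(1/\epsilon))}.$$

**Theorem 3.1 (Dichotomy).** *Let $A$ be an annotation model and $\mathcal S\subseteq 2^Y$ a non-empty family.*

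1. *Suppose every $T_j$ is contained in a member of $\mathcal S$. Then an SQ algorithm with time and complexity $\mathsf T(d,\rho,\epsilon)$ returns, on every $A$-problem with margin $\rho$, an $\mathcal S$-valued classifier with miscoverage at most $\epsilon$.*
2. *Otherwise, there is $c>0$ with the following property. For all large $d$ and every SQ algorithm of complexity $\exp(d^c)$, there are an $A$-problem with margin $1/d$ and a valid oracle on which its $\mathcal S$-valued output has miscoverage greater than $1/d$, with probability $1-o(1)$.*

**Theorem 3.2 (Error of Precise Predictions).** *Let $A$ be an annotation model.*

1. *An SQ algorithm with time and complexity $\mathsf T(d,\rho,\epsilon)$ returns, on every $A$-problem with margin $\rho$, a randomized classifier with error at most $\varepsilon^*+\epsilon$.*
2. *For each $\gamma>0$ there is $c>0$ with the following property. For all large $d$ and every SQ algorithm of complexity $\exp(c(\log d/\log\log d)^2)$, there are an $A$-problem with margin $1/d$ and a valid oracle on which its output has error greater than $\varepsilon^*-\gamma$, with probability $1-o(1)$.*

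At $\rho=\epsilon=1/d$, the two cases of Theorem 3.1 have complexity $\exp(O(\log^4d))$ and $\exp(d^{\Omega(1)})$, so no annotation model lies in between. The two time scales in Theorem 3.2 do not match. In particular, that theorem does not exclude a quasi-polynomial algorithm with error below $\varepsilon^*$.

### 3.2. Geometric Properties

The lower bound will use a construction of $V_j$ from the inside, and the algorithm will use a description from the outside. The construction resembles facial reduction in conic optimization [5], except that it enlarges a subspace at each step.

**Lemma 3.1.** *Fix $j\in Y$.*

1. *There are classes $y_1,\dots,y_r$, faces $G_i$ of $A_{y_i}$ and points $b_i\in\operatorname{relint}G_i$, with $y_1=j$ and $G_1=A_j$, such that the subspaces $U_i=\operatorname{span}(G_1\cup\dots\cup G_i)$ satisfy $U_r=V_j$ and $b_i\in U_{i-1}$ for $i\ge2$.*
2. *There are $p_y>0$ and $a_y\in A_y\cap V_j$, for all $y\in T_j$, with $\sum_yp_ya_y\in\operatorname{relint}A_j$.*
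3. *For each $y$ there is $\ell_y\in V_j^\perp$ with $\langle\ell_y,v\rangle\ge1$ at every vertex $v$ of $A_y$ outside $V_j$.*

*Proof.* (1) Suppose $U_{i-1}\subseteq V_j$ and $U_{i-1}\cap A_y$ is not a face. Choose $b_i$ in the relative interior of this intersection, and let $G_i$ be the smallest face of $A_y$ containing $b_i$. The face $G_i$ contains the intersection and differs from it, so $G_i\not\subseteq U_{i-1}$. On the other hand, $V_j\cap A_y$ is a face containing $b_i$, so $G_i\subseteq V_j$. The dimension grows at each step. The process therefore stops at a facial subspace of $V_j$ containing $A_j$, which must be $V_j$.

(2) Let $\mathcal C$ be the convex cone generated by the sets $A_y\cap V_j$. Since $\operatorname{span}G_i=\operatorname{cone}G_i+\mathbb Rb_i$, induction on $i$ gives $U_i\subseteq\mathcal C+\mathbb Rb_1$. Choose $a'_y\in A_y\cap V_j$ for each $y\in T_j$. Then $-\sum_ya'_y=v-tb_1$ for some $v\in\mathcal C$ and $t\in\mathbb R$. Summing coordinates shows that $t>0$. It remains to group $b_1=(v+\sum_ya'_y)/t$ by class.

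(3) Since $V_j\cap A_y$ is a face, the convex hull of the vertices outside $V_j$ is disjoint from $V_j$. Separate the two strictly and rescale. If there are no such vertices, take $\ell_y=0$. □

Let $C\ge1$ bound $\|\ell_y\|_1$ over all $j$ and $y$. Checking on vertices, we obtain
$$|\langle\ell_{y'},a\rangle|\le C\langle\ell_y,a\rangle\qquad\text{for all }y,y'\in Y\text{ and }a\in A_y.\tag{1}$$
Moreover, $\langle\ell_y,a\rangle\ge1$ on the whole of $A_y$ when $y\notin T_j$.

### 3.3. A Calibration-based Algorithm

Algorithm 1 partitions the feature space into cells, inside which no low-degree monomial is correlated with the fuzzy label. Its loop is the multicalibration procedure of Hébert-Johnson et al. [15]. The use of one such predictor for several tasks follows [14]. What is specific to LFL is the proof that each cell consists almost entirely of classes from one confusion set.

---

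**Algorithm 1** Calibration-based disambiguation, with degree $D$ and accuracy $\tau$.

1. Let $\eta=1/\lceil4/\tau^2\rceil$ and $\mathcal G=\{0,\eta,\dots,1\}^{\mathcal L}$. Start from the function $g\equiv0$.
2. For each $\mu\in\mathcal G$, monomial $M$ of degree at most $D$ and $\pi'\in\mathcal L$, estimate
$$\mathbb E\big[\mathbb 1_{g(x)=\mu}\,M(x)\,(\mathbb 1_{\pi=\pi'}-\mu_{\pi'})\big]$$
within $\tau/(2|\mathcal G|)$. For each $\mu$, let $\hat c_\mu$ be an estimate of largest absolute value, attained at $(M_\mu,\pi_\mu)$.
3. If $\sum_\mu|\hat c_\mu|\le3\tau/2$, go to step 5.
4. On each cell $\{g=\mu\}$, add $\tau\operatorname{sign}(\hat c_\mu)M_\mu(x)$ to coordinate $\pi_\mu$ of $g(x)$. Clip to $[0,1]$, round to the grid, and return to step 2.
5. Return the map $x\mapsto j(x)$, where $A_{j(x)}$ is a credal set nearest to $g(x)$ in the maximum norm.

---

**Lemma 3.2.** *Algorithm 1 stops after at most $2/\tau^2$ updates. At that point its cells $R=\{g=\mu_R\}$ satisfy*
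$$\sum_R\Pr[R]\ \max_{\deg M\le D}\big\|\mathbb E[M(x)(a(x)-\mu_R)\mid R]\big\|_\infty\le2\tau.\tag{2}$$

*Proof.* Let $e_\pi$ be the unit vector of the label $\pi$. The potential $\mathbb E\|g(x)-e_\pi\|_2^2$ starts at 1. When step 4 is executed, the true expectations, taken with the chosen signs, sum to at least $\tau$. As $|M_\mu|\le1$, the addition lowers the potential by at least $2\tau^2-\tau^2$. Clipping does not raise it, and rounding raises it by at most $2\eta\le\tau^2/2$. Inequality (2) follows from the stopping rule and the tolerance. □

The next lemma supplies polynomials that single out the true class. It combines Newman's approximation of the sign function [22] with the clearing of denominators of Beigel et al. [2]. These tools were used for intersections of half-spaces in [19] and for bandit classification in [3]. We write $\|q\|_1$ for the sum of the absolute values of the coefficients of $q$.

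**Lemma 3.3.** *For $\beta\in(0,1/2)$ there are non-negative polynomials $q_1,\dots,q_K$ of degree at most $D_\beta=O(\lambda\log(1/\beta))$, with $\|q_y\|_1\le d^{D_\beta}$, such that almost surely*
$$\theta_\beta:=(\rho/8)^{D_\beta}\le q_{f(x)}(x)\le1,\qquad q_y(x)\le\beta\,q_{f(x)}(x)\quad\text{for }y\ne f(x).$$

*Proof.* Let $J=\lceil\log_2(1/\rho)\rceil$, and let $s$ be the least integer with $2^K9^{-s}\le\beta$. Define
$$N(z)=\prod_{i=0}^J\Big(\frac{z+2^{-i}}2\Big)^{2s},\qquad S(z)=N(z)+N(-z).$$
For $z\in[\rho,1]$, some $i$ satisfies $2^{-i}\le z\le2^{1-i}$. Its factor is at least $9^s$ times larger at $z$ than at $-z$, and no factor is smaller at $z$ than at $-z$. Hence $N(-z)\le9^{-s}N(z)$. On $[-1,1]$ we also have $(\rho/4)^{\deg N}\le S\le2$.

Put $z_{yy'}=\langle w_y-w_{y'},x\rangle$ and
$$W=\prod_{y<y'}\frac{S(z_{yy'})}2,\qquad q_y=W\prod_{y'\ne y}\frac{N(z_{yy'})}{S(z_{yy'})}.$$
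Since $S$ is even, $q_y$ is a polynomial of degree at most $D_\beta=\binom K2\deg N$. For $y=f(x)$ we have $2^{1-K}W\le q_y\le W\le1$, and otherwise $q_y\le9^{-s}W$. These bounds give the stated inequalities. The bound on $\|q_y\|_1$ holds because each linear factor has coefficient norm at most $\sqrt d$. □

*Proof of Theorems 3.1(1) and 3.2(1).* Let $\epsilon_0$ be a small constant multiple of $\epsilon$, and set
$$\beta'=\frac1{2KC},\qquad\beta=\frac{\epsilon_0\,\theta_{\beta'}}{8K^2C},\qquad D=D_\beta,\qquad\tau_0=\beta\,\theta_\beta\,d^{-D},\qquad\tau=\frac{\epsilon_0\tau_0}2.$$
Since $\log(1/\theta_{\beta'})=O(\lambda^2)$, we have $D=O(\lambda^3+\lambda\log(1/\epsilon))$. Thus Algorithm 1 has time and complexity $\mathsf T(d,\rho,\epsilon)$. Its output is evaluated, within the same bound, by replaying the updates.

By (2), outside cells of total probability $\epsilon_0$, every polynomial $q$ of degree at most $D$ satisfies
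$$\big\|\mathbb E[q\,(a-\mu)]\big\|_\infty\le\tau_0\|q\|_1.\tag{3}$$
Here, and in the rest of the proof, we fix such a cell $R$, write $\mu=\mu_R$, and condition all expectations on $R$.

*Step 1: $\mu$ is very close to a credal set.* Take the polynomials $q_y$ for $\beta$, and put $Z=\mathbb E\,q_{f(x)}(x)\ge\theta_\beta$. Some class $y$ has $Z_y:=\mathbb E[q_y\mathbb 1_{f=y}]\ge Z/K$, while $\mathbb E[q_y\mathbb 1_{f\ne y}]\le\beta Z$. By convexity, $b=\mathbb E[q_y\mathbb 1_{f=y}\,a]/Z_y$ lies in $A_y$. Inequality (3) gives
$$Z_y\|b-\mu\|_\infty\le\tau_0d^D+\beta Z\le2\beta Z.$$
Hence the class $j$ returned on $R$ satisfies $\operatorname{dist}_\infty(\mu,A_j)\le2K\beta$.

*Step 2: the individual laws $a(x)$ are close to $V_j$.* Take the vectors $\ell_y$ for this $j$, and put $t(x)=\langle\ell_{f(x)},a(x)\rangle\ge0$. Let $q'_y$ be the polynomials for $\beta'$. By (1),
$$\sum_yq'_y(x)\langle\ell_y,a(x)\rangle\ \ge\ (1-KC\beta')\,q'_{f(x)}(x)\,t(x)\ \ge\ \tfrac12\theta_{\beta'}\,t(x).$$
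Since $\ell_y$ vanishes on $A_j$, Step 1 gives $|\langle\ell_y,\mu\rangle|\le2KC\beta$. By (3), the left-hand side has expectation at most $KC(2K\beta+\beta)\le 3K^2C\beta$. Therefore $\mathbb E\,t\le\epsilon_0$.

*Step 3: set-valued prediction.* We have $t(x)\ge1$ whenever $f(x)\notin T_j$. Hence predicting a member of $\mathcal S$ that contains $T_{j(x)}$ has overall miscoverage at most $2\epsilon_0$.

*Step 4: precise prediction.* Consider the following linear system in a point $b\in A_j$ and weights $\omega_{y,v}\ge0$, indexed by the classes $y$ and the vertices $v$ of $A_y$:
$$\sum_{y,v}\omega_{y,v}=1,\qquad\sum_{y,v}\omega_{y,v}\,v=b,\qquad\omega_{y,v}=0\ \text{ for }v\notin V_j.$$
It is feasible, and the class marginals $(\sum_v\omega_{y,v})_y$ of its solutions form exactly $P_j$. In particular, $P_j$ is a polytope.

Write each $a(x)$ as a convex combination of the vertices of $A_{f(x)}$, and average over $R$. By Step 2, the resulting weights give mass at most $\epsilon_0$ to vertices outside $V_j$. By Step 1 and (3) with $q=1$, their barycenter is within $\epsilon_0$ of $A_j$.

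Hoffman's theorem [16] states that the distance from the solution set of a fixed feasible linear system is at most a constant times the violation of its constraints. The class proportions in $R$ are therefore within $O(\epsilon_0)$ of $P_j$. By the minimax theorem, there is a distribution $\sigma_j$ on $Y$ with
$$\min_{p\in P_j}\langle p,\sigma_j\rangle=\min_{p\in P_j}\max_yp_y\ge1-\varepsilon^*.$$
Predicting a class drawn from $\sigma_{j(x)}$ has error at most $\varepsilon^*+O(\epsilon_0)$. □

### 3.4. Complexity-theoretic Lower Bounds

Known lower bounds for instance-dependent noise hide one class in a fine periodic pattern along a secret direction [10, 21]. We start from that idea, and use one secret for each link of the chain in Lemma 3.1 and a further one for the hidden classes.

Each pattern must be cut off after finitely many periods, so that the target is a linear classifier of manageable dimension. The cut leaves a detectable residue. We cancel the residue one link at a time, using the annotator's freedom in the face $G_i$.

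#### 3.4.1. The Construction

Fix $j$ and the chain of Lemma 3.1(1). Fix also a decomposition
$$\mu=\sum_{y\in T_j}p_ya_y\in\operatorname{relint}A_j,\qquad p_y>0,\quad a_y\in A_y\cap V_j.\tag{4}$$
Let $\zeta\in(0,1/2)$ be a constant, let $\kappa>0$ be a much smaller constant, and let $n$ be large.

For an integer $m$ with $K\le m=O(\sqrt n)$, define a window $\chi:\mathbb Z\to[0,1-\zeta]$. It equals $1-\zeta$ within distance $m$ of $\lfloor n/3\rfloor$, and decreases to zero with slope $\kappa$ outside this range. Its support $I\subseteq[0,n]$ has size $O(m)$. Define also
$$c_y(u)=K\cdot\mathbb 1[u\equiv y\bmod K],\qquad F=\{u\in I:u\equiv1\bmod K\}.$$

For $u=(u_1,\dots,u_{r+1})$, let $f(u)=y_i$, where $i\le r$ is the first index with $u_i\notin F$. If there is no such index, let $f(u)$ be the class congruent to $u_{r+1}$ modulo $K$.

**Definition 3.3.** *A function $h:\mathbb Z\to\mathbb R$ is* high-pass *if $h(u)=\int e^{\mathrm i\vartheta u}\,d\nu(\vartheta)$ for a complex measure $\nu$ supported on $1/K\le|\vartheta|\le\pi$, with total variation $O(n)$. For $\mathbb R^{\mathcal L}$-valued functions of $u$, we write $\Psi\equiv\Psi'$ if their difference is a sum of $O(1)$ terms $h(u_i)\Gamma(u)$, where $h$ is high-pass and $\Gamma$ is bounded by $O(1)$ and independent of $u_i$.*

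Intuitively, equivalent functions look the same to an SQ algorithm.

**Lemma 3.4.** *If $\kappa$ is small enough, there is a function $\Phi\equiv\mu$ with $\Phi(u)\in\operatorname{cone}A_{f(u)}$ for all $u$. When $u_1,\dots,u_r\in F$, it is given by*
$$\Phi(u)=\prod_{i\le r}(c_1\chi)(u_i)\cdot\sum_{y\in T_j}p_y\,(c_y\chi)(u_{r+1})\,a_y.\tag{5}$$

*Proof.* In this proof the constants in $O(\kappa)$ do not depend on $\kappa$, $\zeta$, $m$ or $n$.

Let $\Lambda:\mathbb Z\to\mathbb R$ have a smooth, even Fourier transform, equal to 1 for $|\vartheta|\le1/K$ and to 0 for $2/K\le|\vartheta|\le\pi$. Then $\sum_v|v\Lambda(v)|<\infty$. The function $c_y$ has mean 1, and its other frequencies are non-zero multiples of $2\pi/K$. Hence $\Lambda*c_y=1$. As $\chi$ is $\kappa$-Lipschitz,
$$\chi_y:=\Lambda*(c_y\chi)=\chi+O(\kappa)\quad\text{uniformly.}$$
The following three functions are high-pass:
$$c_y\chi-\chi_y,\qquad c_2-1,\qquad(c_2-1)\chi_1.\tag{6}$$
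For the third, note that the spectrum of $\chi_1$ lies in $[-2/K,2/K]$ and is shifted by non-zero multiples of $2\pi/K$. The bounds on total variation follow from $\|c_y\chi\|_{\ell^1}=O(n)$.

Put $X_i=\prod_{l\ge i}\chi(u_l)$. For $i=r+1,r,\dots,2$ we construct a function $\Psi_i$ of $u_i,\dots,u_{r+1}$ such that
$$\Psi_i\equiv X_i\,\mu+E_i,\qquad E_i\in U_{i-1},\qquad E_i=O(\kappa),\tag{7}$$
where $E_i$ and all the terms of the equivalence depend only on these variables. We start with
$$\Psi_{r+1}=\sum_yp_y\,(c_y\chi)(u_{r+1})\,a_y.$$
By (4) and (6), it satisfies (7) with $E_{r+1}=\sum_yp_y(\chi_y-\chi)(u_{r+1})\,a_y$, which lies in $V_j=U_r$.

For $i\le r$, set
$$\Psi_i=(c_1\chi)(u_i)\,\Psi_{i+1}+c_2(u_i)\,B_i.\tag{8}$$
We shall choose $B_i$ with values in $\operatorname{cone}G_i$, and of the form $\Gamma+\chi_1(u_i)\Gamma'$ with $\Gamma,\Gamma'$ bounded functions of $u_{i+1},\dots,u_{r+1}$. For any such choice, (6) and (7) give
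$$\Psi_i\equiv\chi_1(u_i)\,(X_{i+1}\mu+E_{i+1})+B_i.$$

*Case $i\ge2$.* Use a fixed linear splitting of $U_i$ to write $E_{i+1}=E'+E''$, with $E'\in U_{i-1}$ and $E''\in\operatorname{span}G_i$, both of size $O(\kappa)$. Take
$$B_i=C_i\kappa\,b_i-\chi_1(u_i)E''.$$
The point $b_i$ is interior to $\operatorname{cone}G_i$ within $\operatorname{span}G_i$. So $B_i\in\operatorname{cone}G_i$ for a large enough constant $C_i$, independent of $\kappa$. Then (7) holds with
$$E_i=(\chi_1-\chi)(u_i)\,X_{i+1}\,\mu+\chi_1(u_i)E'+C_i\kappa\,b_i,$$
since $\mu$, $E'$ and $b_i$ all lie in $U_{i-1}$.

*Case $i=1$.* Take
$$B_1=\mu-\chi_1(u_1)(X_2\mu+E_2)=(1-X_1)\mu+O(\kappa).$$
The remainder lies in $U_1=\operatorname{span}A_j$. Moreover $1-X_1\ge\zeta$ and $\mu\in\operatorname{relint}A_j$. Hence $B_1\in\operatorname{cone}A_j$ when $\kappa$ is small enough. With this choice, $\Phi:=\Psi_1\equiv\mu$.

Finally, the second term in (8) vanishes when $u_i\in F$, and the first vanishes when $u_i\notin F$. If $i\le r$ is the first index with $u_i\notin F$, then $\Phi(u)$ is a non-negative multiple of $B_i$, which lies in $\operatorname{cone}A_{y_i}$. If there is no such index, $\Phi(u)$ is given by (5). □

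We now turn $\Phi$ into an LFL problem. Let the instance $\xi=(\xi^1,\dots,\xi^{r+1})$ and the secret $s=(s^1,\dots,s^{r+1})$ belong to $(\mathbb Z_3^n)^{r+1}$. Let $u_i$ be the number of coordinates in which $\xi^i$ and $s^i$ agree. Define
$$\mathcal D_s(\xi,\pi)=\frac{3^{-n(r+1)}\,\Phi(u)_\pi}{Z},$$
where the normalizing constant $Z$ does not depend on $s$. Let $\mathcal D_0$ be the distribution under which $\xi$ is uniform and $\pi\sim\mu$ is independent of it.

**Lemma 3.5.** *There is a constant $C'$ such that, for every $d\ge n^{C'm}$, an injective feature map independent of $s$ makes each $\mathcal D_s$ an $A$-problem in dimension $d$, with target $f(u)$ and margin $1/d$.*

*Proof.* The condition on the labels holds by Lemma 3.4. For the margin, define
$$Q(u)=\prod_{v\in F}(u-v)^2,\qquad Q_y(u)=\prod_{v\in I,\ v\not\equiv y\bmod K}(u-v)^2.$$
On $\{0,\dots,n\}$ these take integer values in $[0,n^{2|I|}]$. With $H=2(r+1)n^{2|I|}$, give class $y$ the score
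$$Q_y(u_{r+1})+\sum_{i\le r:\ y_i=y}H^{r+1-i}Q(u_i).$$

Suppose $i\le r$ is the first index with $u_i\notin F$. Then class $y_i$ scores at least $H^{r+1-i}$, and every other class scores at most half of this. If there is no such index, then $u_{r+1}\in I$ on the support of $\mathcal D_s$. In that case class $f(u)$ scores at least 1 and the others score 0.

Each $u_i$ is linear in the one-hot encoding of $\xi$. Append the coordinate 1 to this encoding, take its tensor power of order $2|I|$, and normalize. The scores are linear in the resulting vector. Its dimension and the norms of the weight vectors are all $n^{O(m)}$. Rescale the weights and pad with zeros. □

#### 3.4.2. Indistinguishability

The next lemma is a Fourier argument of the kind introduced in [4].

**Lemma 3.6.** *There is $c_0>0$ such that, for large $n$, every query $\psi$ satisfies*
$$\Pr_s\big[\,|\mathbb E_{\mathcal D_s}\psi-\mathbb E_{\mathcal D_0}\psi|>2e^{-c_0n}\big]\le e^{-2c_0n},$$
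*where $s$ is uniform.*

*Proof.* Let $\#(z)$ be the number of zero coordinates of $z\in\mathbb Z_3^n$. Each Fourier coefficient of $z\mapsto e^{\mathrm i\vartheta\#(z)}$ is a product of $n$ factors, each equal to $(2+e^{\mathrm i\vartheta})/3$ or $(e^{\mathrm i\vartheta}-1)/3$. For $1/K\le|\vartheta|\le\pi$, both have modulus bounded away from 1. Hence, if $h$ is high-pass, all Fourier coefficients of $h\circ\#$ have modulus $e^{-\Omega(n)}$.

Since $\Phi\equiv\mu$, the difference $Z\,\mathbb E_{\mathcal D_s}\psi-\mathbb E_{\mathcal D_0}\psi$ is a sum of $O(1)$ terms
$$\mathbb E_{\xi\text{ uniform}}\big[h(u_i)\,\langle\Gamma(u),\psi(\xi,\cdot)\rangle\big].$$
Fix all secrets except $s^i$, and average over all blocks except $\xi^i$. As a function of $s^i$, the term is then the convolution of $h\circ\#$ with a fixed bounded function. By Parseval's identity its mean square is $e^{-\Omega(n)}$. Thus, for some $c_0>0$,
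$$\mathbb E_s\big(Z\,\mathbb E_{\mathcal D_s}\psi-\mathbb E_{\mathcal D_0}\psi\big)^2\le e^{-4c_0n}.$$
Taking $\psi=1$ gives $|Z-1|\le e^{-2c_0n}$. The claim follows from Markov's inequality. □

For $y\in T_j$, let $\nu_{y,s}$ be the law of $\xi$ under $\mathcal D_s$, conditioned on $u_1,\dots,u_r\in F$ and $f(u)=y$. By (5), this event has probability
$$\bar p_y=\frac{p_y}Z\,\big(\mathbb E\,(c_1\chi)(u)\big)^r\ \mathbb E\,(c_y\chi)(u),\qquad u\sim\mathrm{Bin}(n,1/3).\tag{9}$$
Since $m\ge K$, each expectation in (9) is $\Omega(n^{-1/2})$.

**Lemma 3.7.** *For every fixed function $\varphi(\xi)\in[0,1]$, with probability $1-o(1)$ over $s$, the mean of $\varphi$ under $\nu_{y,s}$ is within $o(1)$ of its mean under the uniform distribution. Both error terms are uniform in $\varphi$.*

*Proof.* By (5), the density of $\nu_{y,s}$ is a product over blocks of functions of $\xi^i-s^i$. Each factor is a density bounded by $O(\sqrt n)$, so its squared $L^2$ norm is $O(\sqrt n)$. It is invariant under permuting and negating coordinates, so each of its non-trivial Fourier coefficients is repeated at least $n$ times. Every non-trivial coefficient of the product therefore has squared modulus $O(n^{-1/2})$.

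As a function of $s$, the mean of $\varphi$ under $\nu_{y,s}$ is a convolution. Its expectation is the uniform mean and, by Parseval's identity, its variance is $O(n^{-1/2})$. Chebyshev's inequality completes the proof. □

*Proof of Theorems 3.1(2) and 3.2(2).* Consider an algorithm of complexity at most $e^{c_0n}/2$. Let the oracle answer $\mathbb E_{\mathcal D_0}\psi$ whenever this answer is valid, and answer exactly otherwise.

Fix the coins of the algorithm, and let $h$ be its output when every answer comes from $\mathcal D_0$. Then $h$ does not depend on $s$. By Lemma 3.6 and a union bound, the algorithm also outputs $h$ on $\mathcal D_s$, with probability $1-o(1)$ over $s$. It suffices to show that $h$ fails for almost all $s$. Averaging over the coins then yields a single hard secret.

*Theorem 3.1(2).* Choose $j$ such that no member of $\mathcal S$ contains $T_j$. Take (4) from Lemma 3.1(2), and let $m=K$. Every output of $h$ omits a class of $T_j$. Hence some $y\in T_j$ is omitted with probability at least $1/K$ for uniform $\xi$. By Lemma 3.7 and (9), the miscoverage is at least
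$$\bar p_y\,(1/K-o(1))=\Omega(n^{-(r+1)/2}).$$
Take $n=\lfloor d^{c'}\rfloor$ for a small constant $c'>0$. Then this bound exceeds $1/d$, and Lemma 3.5 applies.

*Theorem 3.2(2).* Choose $j$ and a decomposition that attain $\varepsilon^*$. Mix it with the decomposition of Lemma 3.1(2), giving the latter weight $\zeta$. This yields (4) with $\max_yp_y\le1-\varepsilon^*+\zeta$.

Let $m=\lceil\sqrt{n/\zeta}\rceil$. A $\mathrm{Bin}(n,1/3)$ variable falls outside the plateau of $\chi$ with probability at most $\zeta$, and $\mathbb E\,c_y(u)=1-o(1)$. Thus (9) gives $\bar p_y\ge(1-O(\zeta))p_y$. By Lemma 3.7, the error of $h$ is at least
$$\sum_{y\in T_j}\bar p_y\Big(1-\Pr_{\xi\text{ uniform}}[h=y]\Big)-o(1)\ \ge\ \varepsilon^*-O(\zeta).$$
Here the implied constant depends only on $K$ and $r$. Choose $\zeta$ small in terms of $\gamma$. Lemma 3.5 requires $\log d\ge C''\sqrt n\log n$ for a constant $C''$, so we can take $n=\Omega((\log d/\log\log d)^2)$. □

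### 3.5. Precise Prediction and Balanced Accuracy

**Corollary 3.1.** *At inverse-polynomial margin, inverse-polynomial error is achievable in quasi-polynomial time if*
$$A_y\cap\operatorname{span}A_j=\emptyset\qquad\text{for all }y\ne j.$$
*If this condition fails, error $1/d$ at margin $1/d$ has SQ complexity $\exp(d^{\Omega(1)})$.*

*Proof.* If the condition holds, $\operatorname{span}A_j$ is facial and $T_j=\{j\}$. If it fails, some $T_j$ has at least two elements. Apply Theorem 3.1 to the family of singletons. □

Thus, statistical learning requires only that the credal sets avoid one another. Quasi-polynomial SQ learning requires that they avoid one another's affine hulls.

**Corollary 3.2.** *Let $t^*=\max_j|T_j|$ and $\gamma>0$. Consider $A$-problems with margin $1/d$ in which every class that occurs has probability at least $1/d$. Balanced accuracy $1/t^*-\gamma$ is achievable in time $\exp(O(\log^4d))$. For some $c>0$ and all large $d$, no SQ algorithm of complexity $\exp(d^c)$ guarantees expected balanced accuracy $1/t^*+\gamma$.*

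*Proof.* For the upper bound, run Algorithm 1 with miscoverage $\gamma/d$ and predict a uniformly random element of $T_{j(x)}$. Every class that occurs is then recognized with probability at least $(1-\gamma)/t^*$.

For the lower bound, use the problems from the proof of Theorem 3.1(2), with $|T_j|=t^*$. The classes that occur are exactly those of $T_j$. Their probabilities are at least $1/d$ and do not depend on $s$. When $s$ is uniform, $\xi$ is independent of the true class. Hence a classifier that does not depend on $s$ has expected balanced accuracy at most $1/t^*$. □

## 4. Analysis of Specific Annotation Models

We now apply these results to the annotators considered in [6]. Write $\alpha$ (Ambiguity) for an upper bound on the probability that a given wrong class has possibility 1, and $\phi$ (Falsifiability) for an upper bound on the probability that it has positive possibility. Write $k_*$ (Lower Knowledge) for a lower bound on the probability that the true class has possibility 1. All three bounds are conditional on $x$. Throughout this section the margin is inverse-polynomial and $K$ is fixed.

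**Example 4.1 (Falsifiable annotators).** Suppose that the true class always has positive possibility, and that $\phi<1$. Every vector in $\operatorname{span}A_j$ vanishes on the labels with $\pi(j)=0$. For $y\ne j$, every law in $A_y$ gives these labels mass at least $1-\phi$. By Corollary 3.1, the true classifier can be learned in quasi-polynomial time, however the annotator depends on the instance.

The same argument applies when $k_*=1$ and $\alpha<1$. This covers superset learning at every ambiguity degree below 1.

**Example 4.2 (Fallible annotators).** Let $\mathcal L$ consist of all fuzzy labels with values in $\{1/2,1\}$, so that no class is ever excluded. Let $A$ be defined by bounds $\alpha<k_*<1$ with $\alpha+k_*\ge1$. The credal sets are disjoint, so Proposition 2.1 applies. However, each of them spans $\mathbb R^{\mathcal L}$, and thus $T_j=Y$. By Corollary 3.2, beating balanced accuracy $1/K$ by a constant has exponential SQ complexity. The error floor is
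$$\varepsilon^*=\min\Big\{\frac{1-k_*}{1-\alpha},\ 1-\frac1K\Big\}.$$

To see this, note that $p\in P_j$ implies $k_*\le p_j+(1-p_j)\alpha$, which gives the upper bound. Conversely, let $a_j$ make $j$ the only fully possible class. For $y\ne j$, let $a_y$ make $y$ fully possible with probability $k_*$, make $j$ fully possible with probability $\alpha$, and never make another class fully possible. Spread the claimed mass $\varepsilon^*$ evenly over the classes other than $j$. The resulting mixture lies in $A_j$, because $k_*(1-k_*)\le\alpha(1-\alpha)$.

**Example 4.3 (Resampled pseudo labels).** Consider superset labels, with all non-empty sets allowed and $0<\alpha<1$. Replace each set by one uniformly chosen element, as in the resampling step of [6]. The new credal set of class $j$ contains $e_j$ and, for every $y$, the law $(1-\alpha/2)e_j+(\alpha/2)e_y$. It therefore spans $\mathbb R^Y$, and every confusion set grows from $\{j\}$ to $Y$.

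Thus, keeping one pseudo label per instance turns a quasi-polynomial problem into one of exponential SQ complexity. This statement does not cover ensembles that draw several pseudo labels for the same instance.

## 5. Conclusion

For margin classifiers with a fixed number of classes, the facial closures of an annotation model determine which set-valued predictions can be learned with quasi-polynomial SQ complexity. All other set-valued tasks have exponential SQ complexity at inverse-polynomial error. The same closures give the optimal balanced accuracy and an explicit floor for the ordinary error. The following problems remain open.

- It is not known whether the tractable cases admit polynomial time. The corresponding question for intersections of two half-spaces with a margin is also open.
- The margin is used in an essential way, and the confusion sets may have to be defined differently without it. Recent subexponential algorithms for functions of half-spaces [1] are a natural starting point.
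- The cancellations in Lemma 3.4 couple several secrets. It is unclear whether the full facial closure can be reached by a reduction from a standard cryptographic assumption, as was done for binary noise in [11].
- Credal sets with infinitely many extreme points fall outside our analysis, which uses the vertices in Lemma 3.1(3).
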